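\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand\vmax{\overline{v}}
\newcommand\Rmin{\underline{R}}
\newcommand\Dbar{\overline{\Delta}}
\newcommand\E{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{When Is the Seller's Valuation a Distributionally Robust Reserve Price?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller sets a deterministic reserve price in a second-price auction with $n\geq2$ iid bidders and evaluates it by worst-case expected revenue. Suzdaltsev showed that her own valuation is an optimal reserve if she knows the mean and an upper bound on either values or variance. We prove that this holds for every set of distributions closed under mean-preserving contractions. We then suppose that she knows the mean, which exceeds her valuation, and an interval for each of finitely many higher moments. If these constraints admit a distribution with infinite support, there is a dichotomy. Either the lower bounds are immaterial and her valuation is optimal for every $n$, or all optimal reserves converge, as $n$ grows, to a limit strictly above the mean. With three or more exactly known moments, the second case always occurs. In both cases the second-price auction is asymptotically optimal among ex post individually rational mechanisms.
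\end{abstract}

Keywords: Robust mechanism design; Reserve prices; Convex order; Moment problems

JEL codes: D44, D82

\section{Introduction}

A seller who knows the distribution of bidders' values typically gains from a reserve price above her own valuation $c$. A seller who knows little about it and guards against the worst case may gain nothing. \citet{S20,S22} proves that $c$ is a maxmin reserve price in a second-price auction with $n\geq 2$ iid bidders in two situations. In one, the seller knows the mean $m$ and an upper bound on values. In the other, she knows $m$ and an upper bound on variance. Each proof computes a worst-case distribution for the reserve $c$, so it is tied to the particular constraints. This leaves open which kinds of information make reserve prices useless. In particular, \citet[Section 6]{S20} asks whether three known moments suffice to push the optimal reserve above $c$, and whether the auction stays asymptotically optimal when more moments are known.

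Our first main result removes the dependence on particular constraints. The reserve $c$ is maxmin for all $n\geq2$ whenever the set of distributions the seller deems possible is closed under mean-preserving contractions. Moreover, her revenue guarantee is nonincreasing in the reserve above $c$. Both of Suzdaltsev's main theorems are special cases. So is a known mean with any collection of upper bounds on convex measures of dispersion. So is a known prior when bidders learn their values through independent copies of an unknown signal.

The proof computes no worst-case distribution. Given any distribution and a reserve $r>c$, Nature merges the lowest values into a single atom at $r$, keeping their average. The reserve then sets the price only when all losing bidders belong to the atom. But before the merger each of them bid $r$ on average, so competition already delivered at least that price.

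Our second main result shows that, for information about moments, this argument finds the exact boundary. Let the seller know the mean $m>c$ and an interval, possibly a single point, for each moment of order $2,\dots,K$. Assume that some feasible distribution has infinite support. If the lower bounds do not keep Nature away from the point mass at $m$, our first result applies. In every other case, all maxmin reserve prices converge to a number $b>m$ as $n\to\infty$. For example, if values are unbounded and three moments are known exactly, then
\[b=m+\frac{\sigma^2}{m}\]
whatever the third moment is, where $\sigma^2$ is the variance. Hence the critical number of moments is three. Two suffice if the seller also knows an upper bound on values. The requirement that $n$ be large cannot be dropped: for fixed $n$, $m$ and $\sigma^2$, the reserve $c$ is maxmin if the third moment is large, and is not if the third moment is close to its smallest possible value.

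Finally, in the same setting, the auction's guarantee converges to $b$, and no ex post individually rational mechanism guarantees more than $b$. With $K$ exactly known moments and unbounded values, the shortfall is of order $n^{-1/(K-1)}$. These statements also hold for the reserve $c$. Thus, although the optimal reserve can be far from $c$ in a large market, the gain from using it vanishes in the limit.

\subsection{Related literature}

The closest work is \citet{S20}, whose model we use. Its published version \citep{S22} adds that a deterministic reserve is sometimes optimal even if randomization is allowed. We borrow his device of answering each reserve with a ``threat'' distribution that need not be a worst case; \citet{HL} argue similarly. Pooling low values so that their mean equals the price is a known way to hurt a seller who faces one buyer \citep[see, e.g.,][]{LM}. What we add is the observation that a second bidder turns this operation into a comparison of reserve prices, distribution by distribution.

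Polynomial multipliers and the counting of their zeros are classical tools for linear moment problems \citep{KS}. \citet{Car} use such multipliers to find optimal mechanisms for one buyer when several moments are known. With several iid bidders, Nature's objective is nonlinear and in general not convex, so we apply these tools to the limit of its first-order conditions.

Another line of work enlarges the class of mechanisms. For a known mean and upper bound, \citet{BT} show that a second-price auction with a random reserve is an optimal dominant-strategy mechanism for two iid bidders, and they find the best random reserve for any $n$; see also \citet{Z}. \citet{BCTYZ} identify optimal mechanisms when expected order statistics are known, and \citet{TW} study a seller who knows the distribution of an order statistic. \citet{CY} characterize seller-worst information when the seller moves after Nature. We keep the reserve deterministic and generalize the seller's information. We do not claim optimality among all mechanisms for fixed $n$.

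When the correlation of values is unknown, maxmin reserves become low as the number of bidders grows \citep{Che,Koc,HL}. Our second result shows that with iid values and three known moments they become high.

\subsection{Organization of the paper}

Section \ref{model} presents the model. Section \ref{disp} treats upper bounds on dispersion, and section \ref{mom} treats two-sided bounds on moments. Section \ref{large} covers asymptotic optimality and rates of convergence. Section \ref{concl} concludes. Three technical proofs are in the Appendix.

\section{The model}\label{model}

One object is sold by a second-price auction with a public deterministic reserve $r\geq0$. There are $n\geq2$ bidders, who bid their values. Values are iid draws from a distribution $F$ on $[0,\infty)$ with finite mean; we identify a distribution with its cdf. Let $v_{(i)}$ be the $i$th-highest value and $\delta_x$ the point mass at $x$.

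As in \citet{S20}, the seller keeps the object and gets her valuation $c\geq0$ if $v_{(1)}\leq r$. Otherwise she receives $\max\{r,v_{(2)}\}$. Her expected payoff, which we call revenue, is
\begin{equation}\label{rev}
R(F,r)=r-(r-c)F^n(r)+\int_r^\infty h_n(F(v))\,dv,
\end{equation}
where $h_n(y):=1-ny^{n-1}(1-y)-y^n$. Here $h_n(F(v))$ is the probability that $v_{(2)}>v$. The function $h_n$ is decreasing, $|h_n'|\leq n$, and $h_n(y)\to1$ as $n\to\infty$ for each $y<1$.

The seller knows only that $F$ belongs to a nonempty set $\Delta$. The \emph{guarantee} of a reserve is
\[\Rmin(r):=\inf_{F\in\Delta}R(F,r),\]
and a reserve is \emph{maxmin} if it maximizes the guarantee. We think of $F$ as chosen by Nature after it sees $r$. A subscript $n$ is added when the number of bidders varies.

\section{Known upper bounds on dispersion}\label{disp}

\subsection{The result}

A distribution $G$ is a \emph{mean-preserving contraction} of $F$ if $\int\psi\,dG\leq\int\psi\,dF$ for every convex $\psi$. We call $\Delta$ \emph{closed under contractions} if it contains all mean-preserving contractions of its members.

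\begin{theorem}[\textbf{Main result I}]\label{main1}
Suppose $\Delta$ is closed under contractions. Then, for every $n\geq2$ and $c\geq0$, the guarantee $\Rmin$ is nondecreasing on $[0,c]$ and nonincreasing on $[c,\infty)$. In particular, $c$ is a maxmin reserve price.
\end{theorem}

The set $\Delta$ need not be convex or compact, and its members need not share a mean. The theorem covers the following sets.
\begin{itemize}
\item All distributions on a given interval that have mean $m$ and satisfy any family of constraints $\int\psi_j\,dF\leq s_j$ with $\psi_j$ convex. This includes the sets in Theorems 1 and 2 of \citet{S20}, their intersection, and upper bounds on higher raw moments or on mean absolute deviation.
\item All mean-preserving contractions of an arbitrary prior. These are the possible distributions of a bidder's posterior mean under an unknown signal.
\item Any union of such sets, which allows for uncertainty about the mean or the prior.
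\end{itemize}

\subsection{The proof}

We first turn each distribution into a threat against a given reserve. We then show that the threat yields no more than the original distribution does at any lower reserve that is at least $c$.

\subsubsection{First step}

Let $F$ have mean $\mu$ and quantile function $V$. If $r\geq\mu$, put $\hat F_r:=\delta_\mu$. If $r<\mu$, let
\[q:=\max\left\{u\in[0,1]:\int_0^u(V(t)-r)\,dt\leq0\right\}.\]
The integral is continuous in $u$, zero at $u=0$ and positive at $u=1$. Hence $q<1$ and
\begin{equation}\label{pool}
\int_0^qV(t)\,dt=qr,\qquad V(u)>r\ \text{ for all }u>q.
\end{equation}
The second property holds because $V(u)\leq r$ would make the integral up to $u$ nonpositive. Let $\hat F_r$ have quantile function $r$ on $(0,q]$ and $V$ on $(q,1)$.

In both cases $\hat F_r$ replaces some values by their conditional mean. By Jensen's inequality, it is a mean-preserving contraction of $F$.

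\subsubsection{Second step}

\begin{lemma}\label{key}
If $c\leq s\leq r$, then $R(\hat F_r,r)\leq R(F,s)$ for every $F$.
\end{lemma}

\begin{proof}
Under $(F,s)$ the seller's payoff is always at least $c$. If $r\geq\mu$, then $R(\hat F_r,r)=c$ and we are done.

Let $r<\mu$. Generate values under both distributions from the same independent uniform quantiles $U_1,\dots,U_n$. Call bidder $i$ \emph{high} if $U_i>q$, and condition on the set of high bidders.

If nobody is high, the payoff under $(\hat F_r,r)$ is $c$.

If at least two bidders are high, the two highest values are the same under both distributions and exceed $r$. So the payoffs coincide.

If only bidder $i$ is high, the payoff under $(\hat F_r,r)$ is $r$. Fix a bidder $j\neq i$. Under $(F,s)$ the object is sold, since $V(U_i)>r\geq s$. The price is at least $V(U_j)$, since $U_j<U_i$. Conditionally, $U_j$ is uniform on $(0,q]$, so $V(U_j)$ has mean $r$ by \eqref{pool}.

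In each case the conditional expected payoff is weakly higher under $(F,s)$.
\end{proof}

Let $c\leq s\leq r$ and $F\in\Delta$. Since $\hat F_r\in\Delta$, lemma \ref{key} gives $\Rmin(r)\leq R(F,s)$. Taking the infimum over $F$ yields $\Rmin(r)\leq\Rmin(s)$.

Within $[0,c]$, raising the reserve either weakly raises the price, or replaces a sale at a price of at most $c$ by the payoff $c$, or leaves the object unsold as before. So $R(F,\cdot)$ is nondecreasing on $[0,c]$ for every $F$, and hence so is $\Rmin$, for any $\Delta$. This proves theorem \ref{main1}.

\subsection{Uniqueness}

By theorem \ref{main1}, the maxmin prices form an interval containing $c$. A worst case for the reserve $c$ bounds this interval from above.

\begin{proposition}
Suppose $\Delta$ is closed under contractions, $F\in\Delta$ attains $\Rmin(c)$, and $F(c)<1$. Then no $r>c$ with $F(r)>0$ is maxmin. In particular, if $F(c)>0$, then $c$ is the highest maxmin price.
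\end{proposition}

\begin{proof}
It suffices to show that lemma \ref{key} is strict for $s=c$. If $r\geq\mu$, then $R(\hat F_r,r)=c<R(F,c)$. If $r<\mu$, then $q\geq F(r)>0$, and the pooled values have mean $r>c$. So with positive probability nobody is high and yet all values under $F$ exceed $c$. This makes the first of the three comparisons strict.
\end{proof}

\section{Known mean and bounds on higher moments}\label{mom}

\subsection{The result}

Let $K\geq2$ and $0\leq c<m<\vmax\leq\infty$. Values lie in $X:=[0,\vmax]\cap\mathbb R$. Write $M_k(F):=\int v^k\,dF$ and $M:=(M_1,\dots,M_K)$. Given bounds $0\leq\ell_k\leq u_k<\infty$ with $\ell_1=u_1=m$, let
\begin{equation}\label{box}
\Delta=\{F\text{ on }X:\ \ell_k\leq M_k(F)\leq u_k\text{ for }k=1,\dots,K\}.
\end{equation}
A moment is known exactly if $\ell_k=u_k$. We maintain the following nondegeneracy condition in this section and the next. It holds, for instance, if the true distribution has a density.

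\begin{assumption}\label{nondeg}
Some $F^\circ\in\Delta$ has infinite support.
\end{assumption}

If $\vmax=\infty$, Nature can raise the highest moment at almost no cost by sending a tiny mass far away. Accordingly, in that case let $\Dbar$ be the set \eqref{box} with $\ell_K$ replaced by $0$, and let $K':=K-1$. If $\vmax<\infty$, let $\Dbar:=\Delta$ and $K':=K$. Define
\[b:=\inf\{x:\ F(x)=1\text{ for some }F\in\Dbar\}.\]
This is the lowest ceiling on values that Nature can impose. It depends on neither $n$ nor $c$, and $b\geq m$.

\begin{theorem}[\textbf{Main result II}]\label{main2}
Let $\Delta$ be given by \eqref{box}, with $c<m$, and let assumption \ref{nondeg} hold. A maxmin reserve price exists for every $n\geq2$, and:
\begin{enumerate}
\item If $\ell_k\leq m^k$ for all $k\leq K'$, then $b=m$ and $c$ is maxmin for every $n\geq2$. For each $x<m$, all prices in $[0,x]$ are maxmin once $n$ is large enough.
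\item If $\ell_k>m^k$ for some $k\leq K'$, then $b>m$. For each $x<b$, all maxmin prices lie in $(x,b)$ once $n$ is large enough.
\end{enumerate}
\end{theorem}

Thus $c$ is maxmin for all $n\geq2$ if and only if the condition in part 1 holds. Assumption \ref{nondeg} forces an exactly known variance to be positive. So part 2 applies whenever three or more moments are known exactly. It also applies when the mean and variance are known exactly and $\vmax<\infty$.

\subsection{The proof}

In the first step we show that, for all but finitely many $r\in(c,b)$ and large $n$, every worst-case distribution has a gap just below the reserve $r$. In the second step we use these distributions as threats against lower reserves.

We need some preliminaries. Let $B\subset\mathbb R^K$ be the box of moment vectors that defines $\Dbar$. For a signed measure $\nu$, put $\|\nu\|:=\int(1+v)\,d|\nu|$. By \eqref{rev},
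\begin{equation}\label{lip}
|R(F,r)-R(G,r)|\leq n(1+|r-c|)\,\|F-G\|.
\end{equation}
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{prelim}
\begin{enumerate}
\item[(a)] Every member of $\Dbar$ is a $\|\cdot\|$-limit of members of $\Delta$. Hence $\Delta$ and $\Dbar$ give the same guarantee.
\item[(b)] There is a constant $C_1$ with the following property. If $G$ is a distribution on $X$ with mean at most $2m$ and $d:=\operatorname{dist}(M(G),B)$ is small enough, then $\|G'-G\|\leq C_1d$ for some $G'\in\Dbar$.
\item[(c)] $\Dbar$ is weakly compact, and $M_k$ is continuous on it for $k\leq K'$. For $r\geq c$, $R(\cdot,r)$ attains its minimum on $\Dbar$.
\item[(d)] The infimum defining $b$ is finite and attained, and $\omega(x):=\max_{F\in\Dbar}F(x)<1$ for $x<b$. We have $\Rmin(r)\leq b$ for all $r$, and $\Rmin(r)=c$ for $r\geq b$. A maxmin price exists.
\end{enumerate}
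\end{lemma}

A minimizer in (c) is called a \emph{worst case at $r$}.

\subsubsection{First step}

Say that a polynomial $p(v)=\sum_{k=0}^Ka_kv^k$ is \emph{aligned} with $F\in\Dbar$ if
\[a_k\,(M_k(F)-y_k)\geq0\quad\text{for all }y\in B\text{ and }k=1,\dots,K.\]
This is complementary slackness. It depends only on the signs of the coefficients, and it implies
\begin{equation}\label{al}
\int p\,dG\leq\int p\,dF\quad\text{for all }G\in\Dbar.
\end{equation}
Nature's first-order conditions give the following.

\begin{lemma}\label{foc}
Let $F$ be a worst case at $r\geq c$. There is a polynomial $p(v)=\sum_{k=0}^Ka_kv^k$, aligned with $F$, such that
\begin{enumerate}
\item[(i)] $p(v)\geq-n^2vF^{n-2}(v)$ on $X$, and $p\leq0$ on $\supp F$;
\item[(ii)] $\sum_{k=1}^Kku_k|a_k|\geq\int_r^\infty h_n(F(v))\,dv$.
\end{enumerate}
\end{lemma}

Below $b$, the lower bound in (i) is exponentially close to zero, while (ii) keeps $p$ from becoming small. This lets us pass to the limit.

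\begin{lemma}\label{limit}
Fix $r\in[c,b)$, and let $F_n$ be a worst case at $r$ with $n$ bidders, for $n$ in an infinite set. Along a subsequence, $F_n$ converges weakly to some $F_\infty\in\Dbar$ whose highest support point is $b$. Moreover, there is a nonzero polynomial $p$ of degree at most $K$ that is aligned with $F_\infty$ and nonnegative on $[0,b]$. It vanishes at each point of $[0,b]$ that is a limit of points $x_n\in\supp F_n$ along the subsequence, and in particular on $\supp F_\infty$.
\end{lemma}

\begin{proof}
By compactness we may assume $F_n\to F_\infty\in\Dbar$. Suppose $F_\infty(x)<1$ for some $x>b$. Then $\limsup F_n(x)<1$, so $R_n(F_n,r)\geq xh_n(F_n(x))\to x$. This contradicts $\Rmin_n(r)\leq b$. Hence $F_\infty(b)=1$, and by the definition of $b$ its highest support point is $b$.

Let $p_n$ be given by lemma \ref{foc}, and let $|p_n|$ be the Euclidean norm of its coefficients. For $x\in(r,b)$, the right side of (ii) is at least $(x-r)h_n(\omega(x))$, which tends to $x-r$. So $\liminf|p_n|>0$. Along a further subsequence, $p_n/|p_n|$ converges to a nonzero polynomial $p=\sum a_kv^k$.

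For each $v<b$, (i) gives $p_n(v)\geq-n^2v\,\omega(v)^{n-2}$, and the right side tends to zero. So $p\geq0$ on $[0,b]$. Also, $p\leq0$ at every limit of points of $\supp F_n$, and each point of $\supp F_\infty$ is such a limit.

Alignment in the coordinates $k\leq K'$ passes to the limit by lemma \ref{prelim}(c). It remains to treat $k=K$ when $\vmax=\infty$. Here the lower bound in $B$ is zero and $M_K(F_n)>0$. So the $K$th coefficient of $p_n$ is nonnegative, and $a_K\geq0$. If $a_K=0$, there is nothing to check. If $a_K>0$, the sets $\{v\geq0:p_n(v)\leq0\}$ are uniformly bounded for large $n$, and hence so are the supports of $F_n$. Then $M_K(F_n)\to M_K(F_\infty)$, and alignment again passes to the limit.
\end{proof}

Let $Z$ be the union of the supports of all $G\in\Dbar$ with $G(b)=1$.

\begin{proposition}\label{gap}
The set $Z$ is finite. For each $r\in(c,b)\setminus Z$ there is $\eta>0$ such that, for all large $n$, no worst case at $r$ puts mass on $(r-\eta,r]$.
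\end{proposition}

\begin{proof}
Take any pair $(F_\infty,p)$ from lemma \ref{limit}. By \eqref{al}, $\int p\,dG\leq0$ for all $G\in\Dbar$. Since $p\geq0$ on $[0,b]$, every such $G$ with $G(b)=1$ is concentrated on the zeros of $p$. So $Z$ is finite.

Suppose the second claim fails at $r$. Then, along a sequence $n\to\infty$, there are worst cases $F_n$ with support points converging to $r$. Lemma \ref{limit} gives a pair $(F_\infty,p)$ with $p(r)=0$. Let $x_1<\dots<x_j=b$ be the positive support points of $F_\infty$. They lie in $Z$, so none equals $r$. The zeros $x_1,\dots,x_{j-1},r$ are interior to $[0,b]$, so each has multiplicity at least two. Together with $b$, this gives at least $2j+1$ positive zeros of $p$, counted with multiplicity.

By Descartes' rule of signs, the nonzero coefficients of $p$ change sign at least $2j+1$ times. We can therefore choose $2j+1$ exponents $k_0<\dots<k_{2j}$ at which the coefficients of $p$ have signs $+,-,\dots,-,+$.

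By counting dimensions, some nonzero combination $\tilde p$ of $v^{k_0},\dots,v^{k_{2j}}$ vanishes together with its derivative at $x_1,\dots,x_j$. These $2j$ zeros are the most that Descartes' rule allows. So the coefficients of $\tilde p$ are all nonzero and alternate in sign, each $x_i$ is exactly a double zero, and there are no other positive zeros. Scale $\tilde p$ to make its leading coefficient positive. Then $\tilde p\geq0$ on $[0,\infty)$. Its nonzero coefficients have the same signs as those of $p$, so it is aligned with $F_\infty$.

If $0\in\supp F_\infty$, then $p(0)=0$, so $k_0>0$ and $\tilde p(0)=0$. Thus $\tilde p$ vanishes on all of $\supp F_\infty$, and \eqref{al} gives $\int\tilde p\,dF^\circ\leq0$. This is impossible, because $\tilde p$ is nonnegative with finitely many zeros and $F^\circ$ has infinite support.
\end{proof}

\subsubsection{Second step}

Take $r$ and $\eta$ as in proposition \ref{gap}; we may shrink $\eta$, so assume $\eta<r-c$. Let $n$ be large, let $F$ be a worst case at $r$, and put $q:=F(r)\leq\omega(r)<1$. The cdf $F$ equals $q$ on $[r-\eta,r]$. So for all $s\in[c,r-\eta]$, formula \eqref{rev} gives
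\begin{align}
R(F,r)-R(F,s)&=\int_s^r\bigl(1-h_n(F(v))\bigr)dv-(r-c)q^n+(s-c)F^n(s)\notag\\
&\geq q^{n-1}\bigl[n\eta(1-\omega(r))-r\bigr].\label{compare}
\end{align}
The bracket is positive for large $n$. The reason is that ``exactly one bid above $r$'' is of order $n$ times as likely as ``no bid above $r$,'' and in the former event the higher reserve adds at least $\eta$ to the price.

\medskip
\textbf{Case 1.} $\ell_k\leq m^k$ for all $k\leq K'$. By Jensen's inequality, the lower bounds in $\Dbar$ are implied by the mean. So $\Dbar$ is closed under contractions, and $c$ is maxmin by theorem \ref{main1} and lemma \ref{prelim}(a). Also $\delta_m\in\Dbar$, so $b=m$ and $Z=\{m\}$.

Given $x<m$, fix $r\in(\max\{x,c\},m)$. Apply \eqref{compare} with $s=0$ to a seller whose valuation is zero, and mark her revenue by a superscript $0$. For large $n$, her worst case $F$ at $r$ satisfies
\[\Rmin^0(r)=R^0(F,r)\geq R^0(F,0)\geq\Rmin^0(0)\geq\Rmin^0(r),\]
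where the last inequality is theorem \ref{main1}. All terms therefore equal one number $w$, and \eqref{compare} forces $F(r)=0$. Return to the valuation $c$. Since $R\geq R^0$, both $\Rmin(0)$ and $\Rmin(r)$ are at least $w$. Since $F(r)=0$, we have $\Rmin(c)\leq R(F,c)=w$. By the monotonicity in theorem \ref{main1}, all prices in $[0,r]$ are maxmin.

\medskip
\textbf{Case 2.} $\ell_k>m^k$ for some $k\leq K'$. Now $\delta_m\notin\Dbar$. The infimum defining $b$ is attained, so $b>m$.

Given $x<b$, choose $r\in(\max\{x,m\},b)\setminus Z$ and $\eta<r-\max\{x,m\}$. A worst case $F$ at $r$ has mean $m<r$, so $q>0$. For large $n$, \eqref{compare} yields
\[\Rmin(s)\leq R(F,s)<R(F,r)=\Rmin(r)\quad\text{for all }s\in[c,r-\eta].\]
Prices below $c$ guarantee at most $\Rmin(c)$, as noted at the end of the proof of theorem \ref{main1}. Prices $s\geq b$ guarantee $c\leq\Rmin(c)$. Hence every maxmin price lies in $(r-\eta,b)\subset(x,b)$. This completes the proof of theorem \ref{main2}.

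\subsection{Example: $K=3$}

Let $\vmax=\infty$, and let the seller know the moments $m$, $m_2=m^2+\sigma^2$ and $m_3$. Assumption \ref{nondeg} amounts to the standard conditions $\sigma^2>0$ and $m_3>m_2^2/m$ for an interior moment vector \citep{KS}.

A distribution on $[0,x]$ with mean $m$ has second moment at most $xm$, so $b\geq m_2/m$. The distribution $F_0$ on $\{0,m_2/m\}$ with mean $m$ has second moment $m_2$ and third moment $m_2^2/m$, so it lies in $\Dbar$. Therefore all maxmin prices converge to
\[b=m+\sigma^2/m.\]
The limit does not involve $m_3$, but the number of bidders needed does.

\begin{proposition}
Fix $n\geq2$, $c<m$ and $\sigma^2>0$. If $m_3$ is close enough to $m_2^2/m$, then $c$ is not maxmin. If $m_3$ is large enough, then $c$ is maxmin.
\end{proposition}

\begin{proof}
On $\Dbar$ we have $\int v(v-b)^2dF\leq m_3-m_2^2/m$. So as $m_3\downarrow m_2^2/m$, the compact sets $\Dbar$ decrease to $\{F_0\}$. Fix $r\in(c,b)$. The function $R(\cdot,r)$ is lower semicontinuous (see the proof of lemma \ref{prelim}), so $\liminf\Rmin(r)\geq R(F_0,r)$. The first claim follows, since $R(F_0,r)>R(F_0,c)\geq\Rmin(c)$.

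For the second claim, let $R^*>c$ be the guarantee of the reserve $c$ when the seller knows only that the mean is $m$ and the variance is at most $\sigma^2$. Clearly $\Rmin(c)\geq R^*$. \citet[Section 4.2 and Appendix]{S20} constructs $\rho_0\in[c,m)$ and distributions $G_\rho$, $\rho\in[\rho_0,m)$, with the following properties:
\begin{itemize}
\item $G_\rho$ has mean $m$ and variance exactly $\sigma^2$;
\item its support is $[\rho,\beta(\rho)]$ with $\beta$ finite and continuous, and $G_\rho(\rho)\to1$ as $\rho\to m$;
\item $R(G_{\max\{r,\rho_0\}},r)\leq R^*$ for all $r\in[c,m)$.
\end{itemize}
Choose $\rho_1\in(\rho_0,m)$ with $c+n(m-\rho_1G_{\rho_1}(\rho_1))\leq R^*$. The left side bounds $R(G_{\rho_1},r)$ for all $r\geq\rho_1$, because the price is at most the sum of the values that exceed $\rho_1$. The distributions $G_\rho$ with $\rho\leq\rho_1$ have uniformly bounded supports, so they all lie in $\Dbar$ when $m_3$ is large. Then $\Rmin(r)\leq R^*\leq\Rmin(c)$ for all $r\geq c$.
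\end{proof}

\section{Large number of bidders}\label{large}

\subsection{Asymptotically optimal mechanism}

Consider any mechanism together with a prediction of play for each $F\in\Delta$. Call it \emph{ex post individually rational} if, in the predicted outcomes, no bidder ever pays more than his value times his probability of winning. \citet{S20} bounds the guarantee of such a mechanism by $m$ and notes that this bound can fail with three known moments. The right replacement is $b$.

\begin{proposition}
In the setting of theorem \ref{main2}, no ex post individually rational mechanism guarantees more than $b$, and $\Rmin_n(c)\to b$ as $n\to\infty$.
\end{proposition}

\begin{proof}
The seller's expected payoff is at most $\E\max\{c,v_{(1)}\}=c+\int_c^\infty(1-F^n(v))\,dv$. This expression is $\|\cdot\|$-continuous in $F$, and it is at most $b$ at some member of $\Dbar$. The first claim follows from lemma \ref{prelim}(a). For the second, $\Rmin_n(c)\geq xh_n(\omega(x))\to x$ for every $x\in(0,b)$.
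\end{proof}

\subsection{Comparing rates of convergence}

With two moments, the maxmin revenue falls short of its limit by an amount of order $1/n$ \citep{S20}. Each further moment slows the convergence.

\begin{proposition}\label{rate}
In the setting of theorem \ref{main2}, let $\vmax=\infty$ and let all $K$ moments be known exactly. Then $b$ is the largest node of the Gauss rule (for even $K$) or of the Gauss--Radau rule with a node at zero (for odd $K$) that matches the first $K-1$ moments. Both $b-\Rmin_n(c)$ and $b-\max_r\Rmin_n(r)$ are $\Theta\bigl(n^{-1/(K-1)}\bigr)$.
\end{proposition}

The proof is in the Appendix. For $K=3$ the rate is $n^{-1/2}$. For $K=4$ it is $n^{-1/3}$, and $b=m+\frac{\sigma}{2}\bigl(\gamma+\sqrt{\gamma^2+4}\bigr)$, where $\gamma$ is the skewness.

\section{Conclusion}\label{concl}

With at least two iid bidders, a deterministic reserve above the seller's valuation cannot improve her guarantee if her information only bounds dispersion from above. If nondegenerate moment constraints bound dispersion away from zero, her optimal reserve in a large market exceeds the mean. We close with three remarks on scope.
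\begin{itemize}
\item \textbf{Conditionally iid values.} Suppose values are iid given a hidden state, and the seller knows only that their marginal distribution lies in a set closed under contractions. Theorem \ref{main1} still holds. Pooling state by state contracts the marginal, and lemma \ref{key} applies in each state.
\item \textbf{Asymmetric bidders.} Identical distributions cannot simply be dropped. Let $n=2$ and $c=0$. Let one value equal $m$ surely and let the other have any distribution with mean $m$. Both sets are closed under contractions, yet each reserve $r<m$ guarantees exactly $r$.
\item \textbf{Small markets.} Part 2 of theorem \ref{main2} rests on compactness and gives no explicit threshold for $n$. We have not determined, for a given $n$, the exact set of moment vectors at which $c$ is maxmin.
\end{itemize}

\section*{Appendix}

\begin{proof}[\textbf{Proof of lemma \ref{prelim}}]
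Let $H$ be a distribution with infinite support. The Gram matrix of $1,v,\dots,v^K$ under $H$, restricted to a large compact interval, is invertible. So there are bounded, compactly supported functions $g_0,\dots,g_K$ such that, for $0\leq i,k\leq K$, the integral $\int v^kg_i\,dH$ is $1$ if $k=i$ and $0$ otherwise.

(a) Only the case $\vmax=\infty$ and $M_K(F)<\ell_K$ needs proof. For small $t>0$, the mixture $H=(1-t)F+tF^\circ$ lies in $\Dbar$, is close to $F$, and has $M_K(H)<\ell_K$. Put $\varepsilon=(\ell_K-M_K(H))L^{-K}$ and
\[H_L:=\Bigl(1-\varepsilon\sum_{i=0}^{K-1}L^ig_i\Bigr)H+\varepsilon\delta_L.\]
This measure has the same moments of order $0,\dots,K-1$ as $H$, and its $K$th moment is $\ell_K$. As $L\to\infty$ we have $\varepsilon L^{K-1}\to0$. So $H_L\in\Delta$ for large $L$, and $\|H_L-H\|\to0$. The claim about guarantees follows from \eqref{lip}.

(b) Take $H=F^\circ$, and choose $C_0$ with $|\sum_{i=1}^Ke_ig_i|\leq C_0|e|$ for all $e\in\mathbb R^K$. Let $y\in B$ be nearest to $M(G)$, and put $e=y-M(G)$ and $t=C_0d$. If $t\leq1$, then
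\[G':=(1-t)G+\Bigl(t+(1-t)\sum_{i=1}^Ke_ig_i\Bigr)F^\circ\]
is a distribution with $M(G')=(1-t)y+tM(F^\circ)\in B$. Also $\|G'-G\|\leq t\|G\|+2t\|F^\circ\|\leq(3+4m)t$.

(c) The bound $M_K\leq u_K$ gives tightness, and uniform integrability of $v^k$ for $k<K$. The moment $M_K$ is lower semicontinuous, and it is continuous if $\vmax<\infty$. This proves compactness and continuity. The map $F\mapsto F(r)$ is upper semicontinuous, and the integral in \eqref{rev} is lower semicontinuous by Fatou's lemma. So $R(\cdot,r)$ is lower semicontinuous for $r\geq c$ and attains its minimum.

(d) The mean of an integrable random vector lies in the convex hull of its range. So some finitely supported distribution on $X$ has the moments $M(F^\circ)$, and $b<\infty$. The sets $\{F\in\Dbar:F(x)=1\}$ for $x>b$ are nonempty, compact and nested, so some $F\in\Dbar$ has $F(b)=1$. This $F$ yields at most $b$ at every reserve, and exactly $c$ at reserves $r\geq b$. No distribution yields less than $c$ at such reserves. The maximum $\omega(x)$ is attained by upper semicontinuity, so it is below one for $x<b$.

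For existence, it now suffices to show that $\Rmin$ is upper semicontinuous on $[c,b]$. Let $r_i\to r$ and $F\in\Dbar$. Put $\theta_i=r_i/r$ if $r_i<r$, and $\theta_i=1$ otherwise. Let $G_i$ be the law of $\theta_iv$ for $v\sim F$. By \eqref{rev} and right-continuity of $F$, we have $R(G_i,r_i)\to R(F,r)$. Also $M(G_i)\to M(F)$. By (b) and \eqref{lip}, $\limsup\Rmin(r_i)\leq R(F,r)$. Now take the infimum over $F$.
\end{proof}

\begin{proof}[\textbf{Proof of lemma \ref{foc}}]
Let $\pi(v)$ be the seller's expected payoff when one bidder has value $v$ and the others draw from $F$. Put $\varphi(v):=n(\pi(v)-\pi(0))$. Then $\varphi(v)=0$ for $v\leq r$, and for $v>r$,
\[\varphi(v)=n(r-c)F^{n-1}(r)+n(n-1)\int_r^vF^{n-2}(s)(1-F(s))\,ds.\]
Indeed, this bidder creates a sale if all others are at most $r$. He lifts the price above a level $s\in(r,v)$ if exactly one other value exceeds $s$. It follows that
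\begin{equation}\label{phi}
0\leq\varphi(v)\leq n^2vF^{n-2}(v).
\end{equation}
Let $J:=\int_r^\infty h_n(F(v))\,dv$ and $D_k:=\int kv^{k-1}(v-r)^+dF$. Note that $0\leq D_k\leq ku_k$.

Fix a distribution $G$ on $X$ with finite $K$th moment, a number $\tau\geq0$ and a point $y\in B$. For $\theta\in[0,1)$, let $T_\theta F$ be the law of $v-\theta(v-r)^+$ for $v\sim F$. For small $t>0$ put $F_t:=(1-t)T_{\tau t}F+tG$. Define
\[\xi:=\int\varphi\,d(G-F)-\tau J,\qquad z:=M(G)-\tau D-y.\]

Let $\pi_i(\theta)$ be the expected payoff when $i$ bidders draw from $G$ and the rest from $T_\theta F$. Then $\pi_0(\theta)=R(F,r)-\theta J$. Each $\pi_i$ is continuous at zero by dominated convergence, because $\theta$ does not affect whether a sale occurs. Expanding $R(F_t,r)=\sum_i\binom ni t^i(1-t)^{n-i}\pi_i(\tau t)$ gives
\[R(F_t,r)=R(F,r)+t\xi+o(t).\]
Also, $M(F_t)$ differs from the point $(1-t)M(F)+ty\in B$ by $tz+o(t)$. By lemma \ref{prelim}(b), inequality \eqref{lip} and the optimality of $F$, we get $\xi+C|z|\geq0$, where $C=n(1+r-c)C_1$.

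As $(G,\tau,y)$ varies, the vectors $(\xi,z)$ form a convex subset of $\mathbb R^{K+1}$ that contains the origin. This set is disjoint from the open convex cone $\{\xi+C|z|<0\}$. So some linear functional is nonnegative on the set and negative on the cone. Its coefficient on $\xi$ is positive, since the cone contains $(-1,0)$. Hence there is $a\in\mathbb R^K$ with
\[\xi+a\cdot z\geq0\quad\text{for all }(G,\tau,y).\]
Choose $a_0$ so that $p(v)=\sum_{k=0}^Ka_kv^k$ satisfies $\int(\varphi+p)\,dF=0$.

Taking $G=F$ and $\tau=0$ gives $a\cdot(M(F)-y)\geq0$ for all $y\in B$. Since $B$ is a box containing $M(F)$, this is alignment.

Taking $G=\delta_v$, $\tau=0$ and $y=M(F)$ gives $\varphi+p\geq0$ on $X$. So $\varphi+p=0$ holds $F$-almost surely. Now (i) follows from \eqref{phi} and the continuity of $p$.

Taking $G=F$, $\tau=1$ and $y=M(F)$ gives $J\leq-a\cdot D$, which implies (ii).
\end{proof}

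\begin{proof}[\textbf{Proof of proposition \ref{rate}}]
Write $K=2j+\iota$ with $\iota\in\{0,1\}$. We use the existence of Gauss and Gauss--Radau rules \citep[Section 1.4]{Gau}. Since $F^\circ$ has infinite support in $[0,\infty)$, there is a distribution $G^\circ$ with the same first $K-1$ moments whose support consists of $j$ positive points $x_1<\dots<x_j$, together with $0$ if $\iota=1$.

Let $Q(v):=v^\iota\prod_{i<j}(v-x_i)^2$. It is monic of degree $K-2$ and nonnegative on $[0,\infty)$. Every $F\in\Dbar$ shares its first $K-1$ moments with $G^\circ$, so
\begin{equation}\label{quad}
\int(v-x_j)Q\,dF=0,\qquad\int Q\,dF=\kappa:=G^\circ(\{x_j\})Q(x_j)>0.
\end{equation}
These equations rule out $F(x)=1$ for any $x<x_j$. Moreover, $u_K-M_K(G^\circ)=\int(v-x_j)^2Q\,dF^\circ>0$, so $G^\circ\in\Dbar$. Hence $b=x_j$.

Put $L:=n^{1/(K-1)}$. We bound all guarantees from above, and then $\Rmin_n(c)$ from below.

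\medskip
\emph{Upper bound.} Fix $0<\alpha<\min\{1/\kappa,\ u_K-M_K(G^\circ)\}$, and let $\varepsilon=\alpha L^{-K}$. The weights and positive nodes of $G^\circ$ are $K$ parameters. The map from these parameters to the moments of order $0,\dots,K-1$ has a nonsingular Jacobian. This is because a polynomial of degree below $K$ is zero if it has double zeros at all $x_i$ and, when $\iota=1$, a zero at $0$.

By the inverse function theorem, for large $L$ we can change the parameters by $O(1/L)$ to get a positive measure $G_L$ such that $F_L:=G_L+\varepsilon\delta_L$ has the same moments of order $0,\dots,K-1$ as $G^\circ$. Its $K$th moment tends to $M_K(G^\circ)+\alpha<u_K$, so $F_L\in\Dbar$ for large $L$. Let $b_L$ be the top node of $G_L$. The first equation in \eqref{quad}, applied to $F_L$, reads
\[\kappa(b_L-b)+\alpha/L+O(L^{-2})=0.\]
In particular, $c<b_L<b$ for large $L$.

At any reserve $r<b$, the payoff is at most $b_L$ if nobody draws $L$, at most $b$ if exactly one bidder does, and at most $L$ otherwise. Since $n\varepsilon=\alpha/L$,
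\[b-R_n(F_L,r)\geq(1-n\varepsilon)(b-b_L)-\tfrac12(n\varepsilon)^2L=\Bigl(\frac\alpha\kappa-\frac{\alpha^2}2\Bigr)\frac1L+O(L^{-2}),\]
uniformly in $r<b$. The leading coefficient is positive. Reserves $r\geq b$ guarantee only $c$.

\medskip
\emph{Lower bound.} Let $F\in\Dbar$ and $S:=1-F$. Below, $C$ denotes constants that depend only on $K$ and the known moments. Since $R_n(F,c)\geq\E v_{(2)}$, it suffices to show $b-\E v_{(2)}\leq C/L$. We may assume $\E v_{(2)}\leq b$.

For $s\leq1/n$ we have $h_n(1-s)\geq\binom n2s^2(1-s)^{n-2}\geq n^2s^2/12$. Let $A:=13b$. If $S(A)\geq1/n$, then $\E v_{(2)}\geq A/12>b$. So $S(A)<1/n$, and
\[W:=\int_A^\infty n^2S^2(v)\,dv\leq12\,\E(v_{(2)}-b)^+.\]
Let $T:=\int_A^\infty v^{K-2}S(v)\,dv$. For every $x\in[0,b)$, \eqref{quad} and integration by parts give
\[\kappa(b-x)=\int(v-x)Q\,dF\leq\int_{(x,\infty)}vQ\,dF\leq C(S(x)+T).\]
Substitute $x=v_{(2)}$ on the event $v_{(2)}<b$, and use $\E S(v_{(2)})\leq2/(n+1)$. This yields $\E(b-v_{(2)})^+\leq C(1/n+T)$.

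By the Cauchy--Schwarz inequality, the part of $T$ with $v\leq L$ is at most $\sqrt{WL^{2K-3}}/n=\sqrt{W/L}$. The part with $v>L$ is at most $L^{-1}\int_0^\infty v^{K-1}S(v)\,dv\leq u_K/L$. Since $1/n\leq1/L$,
\[b-\E v_{(2)}\leq C\Bigl(\frac1L+\sqrt{\frac WL}\Bigr)-\frac W{12}\leq\frac{C+3C^2}{L}.\qedhere\]
\end{proof}

\end{document}
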